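\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newcommand{\heading}[1]{\medskip\begin{center}{\bf #1}\end{center}}
\newcommand{\bs}{\boldsymbol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\baselineskip=19pt

\begin{center}\Large{\bf ONE-SIDED AND EQUI-TAILED INFERENCE IN NORMAL REGRESSION WITH UNCERTAIN PRIOR INFORMATION: SHARP BOUNDS IN TERMS OF DEGREES OF FREEDOM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Running title: PRIOR INFORMATION AND DEGREES OF FREEDOM

\heading{Summary}

\noindent A normal linear regression model has $n$ observations, $m\ge1$ residual degrees of freedom and unknown error variance. Interest lies in a linear combination $\theta$ of the coefficients. It is suspected, but not known, that $k$ further linear restrictions $\bs\tau=\bs0$ hold. Kabaila \& Giri identified two sources of gain from such information: correlation between the estimators of $\theta$ and $\bs\tau$, and better estimation of the variance. We show that for one-sided inference at level $\alpha<1/2$ only the second source operates, and we determine its size. Among all level $\alpha$ tests, the greatest power that can be guaranteed at a given standardized effect when $\bs\tau=\bs0$ is a strictly {\sl decreasing} function of the multiple correlation. At zero correlation it equals the power of the $t$ test with $m+k$ degrees of freedom, and it always exceeds the power of the $t$ test with $m+k-1$. Corresponding sharp bounds follow for confidence limits, and for equi-tailed confidence intervals when these are assessed by expected length plus expected distance from $\theta$. We also prove that, at any single alternative, every level $\alpha$ test is less powerful than the one-sided $t$ test with $n$ degrees of freedom, and that $n$ cannot be reduced. In particular, Student's one-sided one-sample test is within one degree of freedom of the Lehmann--Stein power envelope, for every sample size, every level below $1/2$ and every alternative.

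\heading{1. Introduction}

Frequentist procedures that perform especially well when some uncertain prior information is correct go back to Hodges \& Lehmann (1952) and, for confidence intervals, to Pratt (1961). The coverage probability must be at least $1-\alpha$ whether or not this information is correct. In linear regression, such intervals have been constructed by Kabaila \& Giri (2009), Kabaila \& Tissera (2013) and Hoff \& Yu (2019).

Let $\bs Y=\bs X\bs\beta+\bs\varepsilon$, where $\bs X$ is a known $n\times p$ matrix of rank $p$, $\bs\varepsilon\sim N(\bs0,\sigma^2\bs I_n)$, and $\bs\beta$ and $\sigma$ are unknown. We assume throughout that $m=n-p\ge1$. The parameter of interest is $\theta=\bs a^T\bs\beta$. The uncertain prior information is that $\bs\tau=\bs C^T\bs\beta-\bs t$ is zero. Here $\bs C$ has $k\ge1$ columns, and these columns together with $\bs a$ are linearly independent. Let $\hat\Theta$ and $\hat{\bs\tau}$ be the least squares estimators, and let $\rho\in[0,1)$ be the multiple correlation between them. For $k=1$, $\rho=|\text{Corr}(\hat\Theta,\hat\tau)|$.

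Kabaila \& Giri (2011) conclude, from computations and from theorems for the uncorrelated case, that an interval can profit from the prior information in two ways. It can use a non-zero $\rho$, and for small $m$ it can use $\hat{\bs\tau}$ to improve the estimate of $\sigma$. They find that their interval improves as $\rho$ increases. However, when they want an {\sl equi-tailed} interval (their Remark 5.3), they discard the correlation and retain only a contrast of $\hat{\bs\tau}$ that is uncorrelated with $\hat\Theta$. This raises the question of how much is lost by doing so. Can correlation help when each tail error has to be controlled separately, and how large can the second source of gain be?

For known $\sigma$ the answer is immediate. The standard one-sided test is then uniformly most powerful, so that no prior information can improve its power. Kopp-Schneider, Calderazzo \& Wiesenfarth (2020) make this point for clinical trials that borrow external data, and Armstrong \& Koles\'ar (2018) give general known-variance bounds for confidence intervals. The argument fails for unknown $\sigma$, because Lehmann \& Stein (1948) proved that at levels below $1/2$ the one-sided $t$ test is not uniformly most powerful. They found the most powerful test against each simple alternative. The usual way to bound its power is to treat $\sigma$ as known, which allows an asymptotic advantage of $z_\alpha^2/2$ observations (Hodges \& Lehmann, 1970), where $z_\alpha$ is the upper normal quantile. This bound is weakest for small $m$ and small $\alpha$, which is where the second source of gain matters. We know of no earlier finite-sample bound in terms of degrees of freedom. The admissibility result of Kabaila, Giri \& Leeb (2010) shows that, within their class of intervals, a gain must be paid for elsewhere, but it does not limit the gain. Theorem 3 of Kabaila \& Giri (2011) does limit it, but only for $\rho=0$ and $m\to\infty$.

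Section 2 describes the criteria and the benchmark procedures. In Section 3 we show that, at levels below $1/2$, the best one-sided power that can be guaranteed when $\bs\tau=\bs0$ decreases strictly with $\rho$. It lies between the powers of the $t$ tests with $m+k-1$ and $m+k$ degrees of freedom. We deduce finite-sample lower bounds for confidence limits, for equi-tailed intervals and for arbitrary confidence sets. In Section 4 we allow prior information of any kind, including a correct guess of all of the parameters. We show that the $t$ test with $n$ degrees of freedom is then a sharp upper bound.

Thus, for the control of a single tail, $k$ uncertain restrictions cannot be guaranteed to be worth more than $k$ residual degrees of freedom. Pooling the uncorrelated contrasts and discarding the correlated one loses less than one degree of freedom.

\heading{2. Description of the criteria and the benchmark procedures}

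Write $\text{Var}(\hat\Theta)=\sigma^2v_{11}$, $\sigma_\theta=\sigma\sqrt{v_{11}}$ and $\nu=m+k$. For $r>0$, let $G\sim N(0,1)$ and $W_r\sim(\chi^2_r/r)^{1/2}$ be independent. Let $t_{r,\alpha}$ be the upper $\alpha$ quantile of the $t_r$ distribution, and define
\[
D_{r,\alpha}=t_{r,\alpha}W_r-G,\qquad
\pi_r(\delta;\alpha)=P(D_{r,\alpha}<\delta),\qquad
\ell_r(\alpha)=E(D_{r,\alpha})_+ ,
\]
where $x_+=\max(x,0)$. Thus $\pi_r(\delta;\alpha)$ is the power at noncentrality $\delta$ of the one-sided level $\alpha$ $t$ test with $r$ degrees of freedom. The variable $D_{r,\alpha}$ is the distance, in units of $\sigma_\theta$, by which the corresponding lower confidence limit falls below $\theta$.

All procedures are measurable and may be randomized. A test of $\theta=\theta_0$ has level $\alpha$ if it rejects with probability at most $\alpha$ for {\sl every} $(\bs\beta,\sigma)$ with $\theta=\theta_0$. For $\delta>0$, we assess it by the infimum of its power over the set
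\begin{equation}\label{alt}
\{(\bs\beta,\sigma):\ \bs\tau=\bs0,\ \theta=\theta_0+\delta\sigma_\theta\}.
\end{equation}
Let $\pi^*(\delta;\alpha,\rho)$ be the supremum of this infimum over all level $\alpha$ tests.

For a confidence set $J$ with Lebesgue measure $|J|$, define
\[
e_0(J)=\sup_{\bs\tau=\bs0}\frac{E|J|}{2c_m\sigma_\theta},\qquad
\bar e_0(J)=\sup_{\bs\tau=\bs0}\frac{E\{|J|+\text{dist}(\theta,J)\}}{2c_m\sigma_\theta},
\]
where $c_m=t_{m,\alpha/2}E(W_m)$. The denominator is the expected length of the standard $1-\alpha$ interval. So $e_0$ is the scaled expected length used by Kabaila \& Giri, evaluated when the prior information is correct. For $J=[L,U]$,
\begin{equation}\label{hull}
|J|+\text{dist}(\theta,J)=(\theta-L)_++(U-\theta)_+ .
\end{equation}
This differs from the length only when $J$ misses $\theta$.

Call a procedure {\sl equivariant} if it respects those translations and positive rescalings of the data that preserve the hypothesis $\bs\tau=\bs0$. The intervals of Kabaila \& Giri (2009) are equivariant. For an equivariant set, the ratios in $e_0$ and $\bar e_0$ are constant on $\{\bs\tau=\bs0\}$.

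There are two benchmark intervals. First, choose $k-1$ linearly independent contrasts of $\hat{\bs\tau}$ that are uncorrelated with $\hat\Theta$. Add their sum of squares to the residual sum of squares and divide by $\nu-1$, obtaining $\tilde\sigma^2_{\nu-1}$. Second, when $\rho=0$, do the same with all $k$ components of $\hat{\bs\tau}$ and divide by $\nu$, obtaining $\tilde\sigma^2_\nu$. In either case let
\[
I_r=\big[\hat\Theta-t_{r,\alpha/2}\sqrt{v_{11}}\,\tilde\sigma_r,\ \ \hat\Theta+t_{r,\alpha/2}\sqrt{v_{11}}\,\tilde\sigma_r\big].
\]
The variable $r\tilde\sigma_r^2/\sigma^2$ is independent of $\hat\Theta$. It has a noncentral $\chi^2_r$ distribution, which is central when $\bs\tau=\bs0$. Hence $I_r$ is equi-tailed, its coverage probability is at least $1-\alpha$, and $\bar e_0(I_r)=\ell_r(\alpha/2)/c_m$. We call the associated one-sided tests and limits {\sl pooled}.

\heading{3. Performance when the prior information consists of linear restrictions}

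Our main result is the following.

\begin{theorem}
Suppose that $0<\alpha<1/2$ and $\delta>0$. The supremum $\pi^*(\delta;\alpha,\rho)$ is attained, and it depends on the model only through $\nu=m+k$ and $\rho$. It is a strictly decreasing function of $\rho\in[0,1)$, and
\[
\pi_{m+k-1}(\delta;\alpha)<\pi^*(\delta;\alpha,\rho)\le\pi_{m+k}(\delta;\alpha),
\]
with equality on the right if and only if $\rho=0$.
\end{theorem}

\noindent The proof is in Appendix C. It uses the canonical form of Appendix A and the inequalities of Appendix B. The next theorem transfers the bound to confidence limits, for a general loss function.

\begin{theorem}
Suppose that $0<\alpha<1/2$ and that $P(L>\theta)\le\alpha$ for all $(\bs\beta,\sigma)$. Let $D=(\theta-L)/\sigma_\theta$. Let $\Lambda$ be nondecreasing and right-continuous, with $\Lambda(x)=0$ for $x\le0$ and $0<E\Lambda(D_{\nu,\alpha})<\infty$. Then
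\[
\sup_{\bs\tau=\bs0}E\Lambda(D)\ge E\Lambda(D_{\nu,\alpha}).
\]
The inequality is strict if $\rho>0$, and the pooled limit attains equality if $\rho=0$. If $L$ is equivariant, then $P(D\ge\delta)\ge P(D_{\nu,\alpha}\ge\delta)$ for all $\delta>0$, at every parameter value with $\bs\tau=\bs0$.
\end{theorem}

An equi-tailed $1-\alpha$ confidence interval has both of its tail error probabilities at most $\alpha/2$. The following corollary requires only this property.

\begin{corollary}
Suppose that $0<\alpha<1$ and that $J=[L,U]$, with $L\le U$, satisfies $P(L>\theta)\le\alpha/2$ and $P(U<\theta)\le\alpha/2$ for all $(\bs\beta,\sigma)$. Then
\begin{align}
\bar e_0(J)&\ge\ell_{m+k}(\alpha/2)/c_m,\label{cora}\\
e_0(J)&\ge\frac1{c_m}\int_0^\infty\big\{1-\pi_{m+k}(\delta;\alpha/2)-\alpha/2\big\}_+\,d\delta .\label{corb}
\end{align}
Inequality \eqref{cora} is strict if $\rho>0$, and $I_{m+k}$ attains equality in it if $\rho=0$.
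\end{corollary}

\noindent For every $\rho$, the interval $I_{m+k-1}$ attains the right-hand side of \eqref{cora} with $m+k-1$ in place of $m+k$. If the tails are not controlled separately, the following bound remains.

\begin{corollary}
Suppose that $0<\alpha<1/2$. Every confidence set $J$ with coverage probability at least $1-\alpha$ for all $(\bs\beta,\sigma)$ satisfies
\begin{equation}\label{corc}
e_0(J)\ge\ell_{m+k}(\alpha)/c_m .
\end{equation}
\end{corollary}

\noindent Theorem 2 and these corollaries are proved in Appendix D.

Inequalities \eqref{cora} and \eqref{corc} put a limit on each of the two sources of gain. Estimation of $\sigma$ can at most replace $m$ by $m+k$. Any further reduction in $\bar e_0$ requires one of the tail error probabilities to exceed $\alpha/2$ somewhere, and this can at most replace $\alpha/2$ by $\alpha$.

As $r\to\infty$, $D_{r,\alpha}\to z_\alpha-G$ in Wasserstein distance. It follows that the three bounds have limits as $m\to\infty$, uniformly in $k$ and $\rho$. The bound \eqref{cora} tends to the limiting value of $\bar e_0$ for the standard interval, so that the possible gain vanishes at every correlation. The bound \eqref{corb} tends to $1-\alpha$. The bound \eqref{corc} tends to the known-variance bound of Pratt (1961), which is 0.85 when $\alpha=0.05$.

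\medskip

\noindent\textbf{Example (unreplicated $\bs{2^3}$ factorial experiment)}\newline
We use the setting of Examples 1 and 2 of Kabaila \& Giri (2011). The three-factor interaction is assumed to be zero, so that $m=1$. The parameter of interest is $\theta=-2\beta_{13}+2\beta_{23}-2\beta_3$, and the prior information is that $\beta_{12}=\beta_{13}=\beta_{23}=0$. Thus $k=3$ and $\rho^2=2/3$. Let $\alpha=0.05$. The values below follow from
\[
\ell_r(\alpha)=t\,E(W_r)\,P\big(T_{r+1}\le t\sqrt{1+1/r}\big)+(2\pi)^{-1/2}(1+t^2/r)^{-r/2},
\]
where $t=t_{r,\alpha}$ and $T_{r+1}\sim t_{r+1}$. Kabaila \& Giri obtain an equi-tailed interval by using only $\hat\beta_{12}$. By \eqref{cora} with $k=1$, any interval of this kind has $\bar e_0$ at least about 0.38. The contrast $\hat\beta_{13}+\hat\beta_{23}$ is also uncorrelated with $\hat\Theta$, and pooling both contrasts gives $\bar e_0(I_3)\approx0.29$. No equi-tailed interval, however it uses the third contrast, has $\bar e_0$ below about 0.26. No 0.95 confidence set of any kind has $e_0$ below about 0.20.

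\heading{4. Performance for arbitrary prior information}

Theorem 1 concerns the power that is guaranteed throughout the set \eqref{alt}. A test might instead be tuned to a single guessed value of $(\bs\beta,\sigma)$. The following theorem, in which $\bs\tau$ plays no part, limits what is achieved when this guess is exactly right.

\begin{theorem}
\mbox{}
\begin{enumerate}
\item[(a)] Suppose that $0<\alpha<1/2$. At every $(\bs\beta,\sigma)$ with $\delta=(\theta-\theta_0)/\sigma_\theta>0$, every level $\alpha$ test of $\theta=\theta_0$ has power strictly less than $\pi_n(\delta;\alpha)$.
\item[(b)] For every real $r\in(0,n)$, statement (a) becomes false for some $\alpha$ and $\delta$ if $\pi_n$ is replaced by $\pi_r$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix E. For a sample of size $n$ from $N(\theta,\sigma^2)$, the theorem states that
\[
\pi_{n-1}(\delta;\alpha)\ \le\ \text{power of the Lehmann--Stein test}\ <\ \pi_n(\delta;\alpha).
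\]
Student's test therefore falls short of being uniformly most powerful by less than one degree of freedom. In particular, Student's test on $n+1$ observations is more powerful, at every alternative $\theta>\theta_0$, than every test of the same level on $n$ observations.

\heading{5. Remarks}

\noindent{\sl Remark 5.1} \ \ The difficulty in Theorem 1 is that, on the set \eqref{alt}, one coordinate of the data has mean $\mu\sigma$, where $\mu=\delta\rho/\sqrt{1-\rho^2}$. For known $\sigma$, this coordinate is neutralized by giving it the same mean under the null hypothesis. For unknown $\sigma$ and large $\mu$, it measures $\sigma$ almost exactly, and so it appears to be worth much more than one degree of freedom. The proof shows that, for $\mu>0$, a least favourable null value of its standardized mean is a single point $\eta\in(0,\mu)$. Against this null value, the coordinate becomes steadily less useful as $\mu$ grows. The optimal test found in Appendix C rejects only when $\hat\Theta>\theta_0$, so it also has level $\alpha$ for the hypothesis $\theta\le\theta_0$.

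\medskip

\noindent{\sl Remark 5.2} \ \ Suppose that a test uses external data that are independent of $\bs Y$. Suppose also that it has level $\alpha<1/2$ for each fixed distribution of these data, whatever the null value of $(\bs\beta,\sigma)$. Averaging over the external data gives a randomized level $\alpha$ test, to which Theorem 3 applies. In a two-arm trial with $n$ patients and normal responses of common unknown variance, the standard test has $n-2$ degrees of freedom. Any amount of such external information is therefore worth less than two degrees of freedom. This is an unknown-variance counterpart of the result of Kopp-Schneider, Calderazzo \& Wiesenfarth (2020).

\medskip

\noindent{\sl Remark 5.3} \ \ Kabaila \& Giri also require that the maximum scaled expected length is not much greater than 1, and that the interval reverts to the standard one when the data contradict the prior information. Our lower bounds apply to intervals with these properties. We do not claim that they are attained under these further constraints, which pooling violates.

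\medskip

\noindent{\sl Remark 5.4} \ \ The monotonicity in $\rho$ is a statement about the best test for each separate $\delta$. For $\rho>0$ we do not claim that a single confidence limit attains $\pi^*$ for all $\delta$. Also, the sharp bound \eqref{cora} includes the distance by which the interval misses $\theta$. For length alone we have proved only \eqref{corb}, which we do not claim to be sharp.

\heading{6. Conclusion}

For one-sided tests and limits at levels below $1/2$, correlation between $\hat\Theta$ and $\hat{\bs\tau}$ does not increase the guaranteed value of the uncertain prior information that $\bs\tau=\bs0$. This value is exactly $k$ degrees of freedom when the correlation is zero, and for tests it lies strictly between $k-1$ and $k$ otherwise. No prior information of any kind raises one-sided power to that of the $t$ test with $n$ degrees of freedom.

\heading{Appendix A: Canonical form and an averaging lemma}

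Subtracting a fixed vector $\bs X\bs\beta_0$ from $\bs Y$, we may suppose that $\theta_0=0$ and $\bs t=\bs0$. We index the distributions by $(\bs b,\sigma)$, where $\bs b=\bs X\bs\beta$, and write $\theta(\bs b)$ for the value of $\theta$. Let $\mathcal M$ be the column space of $\bs X$. Let $\mathcal M_\theta$ and $\mathcal M_\tau$ be its subspaces on which $\theta=0$ and $\bs\tau=\bs0$, respectively, and let $\mathcal M_0=\mathcal M_\theta\cap\mathcal M_\tau$.

Take orthonormal coordinates $(Z_1,Z_2,\bs R,\bs N)$ for $\bs Y$ as follows. The coordinate along $\mathcal M\ominus\mathcal M_\theta$ is $Z_1=\hat\Theta/\sqrt{v_{11}}$, and $\bs N$ contains the coordinates in $\mathcal M_0$. The vector $\bs R$ has $\nu-1$ components. Its first $k-1$ components and $Z_2$ are the coordinates in $\mathcal M_\theta\ominus\mathcal M_0$, and its last $m$ components are the coordinates in $\mathcal M^\perp$.

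The line $\mathcal M_\tau\ominus\mathcal M_0$ is spanned by a unit vector. The square of the first coordinate of this vector is the ratio of the variances of the restricted and unrestricted least squares estimators of $\theta$, which is $1-\rho^2$. We may therefore choose the $Z_2$ axis so that this vector is $(\sqrt{1-\rho^2},\rho,\bs0,\bs0)$. Under the null hypothesis, $EZ_1=0$, while $EZ_2$, $E\bs N$ and the first $k-1$ components of $E\bs R$ are arbitrary. On the set \eqref{alt}, $E\bs N$ is arbitrary and
\[
E(Z_1,Z_2,\bs R)=\sigma(\delta,\mu,\bs0),\qquad \mu=\delta\rho/\sqrt{1-\rho^2}.
\]

The problem is invariant under the amenable group of maps $\bs y\mapsto\bs h+c\bs y$, where $\bs h\in\mathcal M_0$ and $c>0$. By the Hunt--Stein theorem (Lehmann \& Romano, 2005, Theorems 8.5.1 and 6.5.1), every level $\alpha$ test can be replaced by an invariant level $\alpha$ test whose infimum power over \eqref{alt} is at least as large. An invariant test is a function of the direction of $(Z_1,Z_2,\bs R)\in\mathbb R^{\nu+1}$. Finding the best such test, with $\sigma=1$, will be called the {\sl canonical problem}. This problem makes sense for every $\mu\ge0$.

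For confidence procedures we need a version of the same averaging argument. Under the distribution $\Pi_j$, let $\log\sigma$ be uniform on $[-j,j]$ and, independently, let $\bs b$ be uniform on the ball of radius $e^{2j}$ about $\bs0$ in $\mathcal M_\tau$.

\begin{lemma}
For each real $\theta'$, let $\varphi_{\theta'}$ be a level $\alpha$ test of $\theta=\theta'$, with $\varphi_{\theta'}(\bs y)$ jointly measurable. Then, for each $\delta>0$,
\[
\limsup_{j\to\infty}\int E_{\bs b,\sigma}\,\varphi_{\theta(\bs b)-\delta\sigma_\theta}\,d\Pi_j(\bs b,\sigma)\le\pi^*(\delta;\alpha,\rho).
\]
\end{lemma}

\begin{proof}
Let $\bar\varphi_j(\bs y)=\int\varphi_{\theta(\bs b)}(\bs b+\sigma\bs y)\,d\Pi_j$. This is a level $\alpha$ test of $\theta=0$. Fix a point $(\bs h,c)$ of the set \eqref{alt}, and put $(\bs b',\sigma')=(\bs b+\sigma\bs h,c\sigma)$. Since $\theta(\bs b)=\theta(\bs b')-\delta\sigma'\sqrt{v_{11}}$, the power of $\bar\varphi_j$ at $(\bs h,c)$ is the integral in the lemma, with $\Pi_j$ replaced by the distribution of $(\bs b',\sigma')$. The total variation distance between these two distributions tends to 0. Take a subsequence along which the upper limit is approached and $\bar\varphi_j$ converges weakly (Lehmann \& Romano, 2005, Theorem A.5.1). The limit is a level $\alpha$ test whose power at every point of \eqref{alt} equals this upper limit.
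\end{proof}

\heading{Appendix B: Two lemmas on parabolic cylinder functions}

For $r>0$ and real $x$, define
\[
A_r(x)=\int_0^\infty s^{r-1}e^{-s^2/2+xs}\,ds,\qquad
M_r=\frac{A_{r+1}}{A_r},\qquad K_r=\frac{M_{r+1}}{M_r}.
\]
Each $A_r$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $A_r'=A_{r+1}$. Integration by parts gives
\begin{equation}\label{rec}
A_{r+2}(x)=xA_{r+1}(x)+rA_r(x).
\end{equation}
We also have
\begin{equation}\label{logM}
(\log M_r)'=M_r(K_r-1)=M_{r+1}(1-1/K_r).
\end{equation}
The assertions about $K_r$ in the next lemma are due to Koch (2019). We include a short proof.

\begin{lemma}
The function $K_r$ is strictly decreasing, and $1<K_r<(r+1)/r$. The functions $M_r(x)$ and $xM_r(x)$ are strictly increasing.
\end{lemma}

\begin{proof}
Let $(s_1,s_2)\in(0,\infty)^2$ have density proportional to
\[
(s_1s_2)^r\exp\{-(s_1^2+s_2^2)/2+x(s_1+s_2)\}.
\]
Put $y=s_1+s_2$ and $w=|s_1-s_2|/y$. Writing the products in $K_r=A_rA_{r+2}/A_{r+1}^2$ as double integrals, we obtain
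\[
K_r(x)-1=\tfrac12E\{(s_1-s_2)^2/(s_1s_2)\}=2E\{w^2/(1-w^2)\}>0 .
\]
The density of $(y,w)$ is proportional to $y^{2r+1}(1-w^2)^r\exp\{-y^2(1+w^2)/4+xy\}$. The conditional distribution of $w$ given $y$ does not involve $x$, and it is strictly decreasing in $y$ in the likelihood ratio order. The distribution of $y$ is strictly increasing in $x$ in the same order. Hence $K_r$ is strictly decreasing. As $x\to-\infty$, $A_r(x)\sim\Gamma(r)|x|^{-r}$, so that $K_r(x)\to(r+1)/r$. By \eqref{logM}, $M_r$ is strictly increasing. By \eqref{rec}, so is $xM_r(x)=M_r(x)M_{r+1}(x)-r$.
\end{proof}

\begin{lemma}
Let $c>1$ and define $\zeta(x)$ by $A_{\nu+1}(\zeta(x))=cA_{\nu+1}(x)$. Then
\begin{enumerate}
\item[(a)] $\zeta(x)>x$, $0<\zeta'(x)<1$ and $\zeta$ is convex;
\item[(b)] $\zeta(x)-x\zeta'(x)>0$;
\item[(c)] $M_\nu(x)/M_\nu(\zeta(x))$ is strictly increasing;
\item[(d)] $\{\zeta(x)-x\}^\nu A_\nu(x)$ is strictly increasing.
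\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta(x)$. Clearly $\zeta>x$, and $\zeta'=M_{\nu+1}(x)/M_{\nu+1}(\zeta)\in(0,1)$. By \eqref{logM} and Lemma 2,
\[
(\log\zeta')'=M_{\nu+1}(x)\{K_{\nu+1}(x)-K_{\nu+1}(\zeta)\}>0,
\]
which proves (a). Part (b) holds because
\[
\zeta-x\zeta'=\{\zeta M_{\nu+1}(\zeta)-xM_{\nu+1}(x)\}/M_{\nu+1}(\zeta).
\]
The logarithmic derivative of the function in (c) is $M_{\nu+1}(x)\{1/K_\nu(\zeta)-1/K_\nu(x)\}$, which is positive. Finally, $(-1/M_r)'=K_r-1$, and so
\[
1-\zeta'=M_{\nu+1}(x)\int_x^{\zeta}\{K_{\nu+1}(s)-1\}\,ds<\frac{M_{\nu+1}(x)}{\nu+1}(\zeta-x)<\frac{M_\nu(x)}{\nu}(\zeta-x).
\]
The logarithmic derivative of the function in (d) is $M_\nu(x)-\nu(1-\zeta')/(\zeta-x)$, which is therefore positive.
\end{proof}

\heading{Appendix C: Proof of Theorem 1}

We solve the canonical problem. As in Lehmann \& Stein (1948), we bound the power by testing against a least favourable null distribution. We then differentiate this bound with respect to $\mu$. The comparisons of boundary terms are variation diminishing arguments in the sense of Karlin (1968).

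Let $T=\|(Z_1,Z_2,\bs R)\|$, $z=Z_2/T$ and $u=Z_1/(Z_1^2+\|\bs R\|^2)^{1/2}$, so that $Z_1/T=u\sqrt{1-z^2}$. When the mean is zero, $u$ and $z$ are independent, and $z$ has density proportional to $(1-z^2)^{\nu/2-1}$. Let $E_u$ denote integration with respect to the distribution of $u$ in this case. Define
\begin{align*}
F(q,\mu;z)&=C_\nu(1-z^2)^{\nu/2-1}e^{-\mu^2/2}A_{\nu+1}\big(q\sqrt{1-z^2}+\mu z\big),\\
B(q,\mu;z)&=C_\nu(1-z^2)^{\nu/2}e^{-\mu^2/2}A_{\nu}\big(q\sqrt{1-z^2}+\mu z\big),
\end{align*}
where $C_\nu$ makes $F(0,0;\cdot)$ a probability density on $(-1,1)$. Use of polar coordinates shows that, when the mean is $(\delta,\mu,\bs0)$, the pair $(u,z)$ is sufficient for the direction and has density $e^{-\delta^2/2}F(\delta u,\mu;z)$ with respect to $E_u\times dz$. When the mean is $(0,\eta,\bs0)$, its density is $F(0,\eta;z)$. We have $B=0$ at $z=\pm1$, and
\begin{equation}\label{flux}
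\partial F/\partial\mu=-\partial B/\partial z .
\end{equation}
Indeed, by \eqref{rec}, both sides are equal to $C_\nu(1-z^2)^{\nu/2-1}e^{-\mu^2/2}(zA_{\nu+2}-\mu A_{\nu+1})$, where the argument of each $A_r$ is $q\sqrt{1-z^2}+\mu z$.

For an invariant test $\psi$, let $\mathcal P(\psi)$ be $e^{\delta^2/2}$ times its power. Let $\mathcal S(\psi)$ be its size, that is, the supremum of its rejection probability over the whole null hypothesis. Fix $\lambda>1$ and define
\[
g(\mu,\eta)=E_u\int_{-1}^1\big\{F(\delta u_+,\mu;z)-\lambda F(0,\eta;z)\big\}_+dz,\qquad
g_*(\mu)=\min_{0\le\eta\le\mu}g(\mu,\eta).
\]
Both functions are continuous. Since $F$ is increasing in $q$, every invariant test satisfies
\begin{equation}\label{weak}
\mathcal P(\psi)-\lambda\mathcal S(\psi)\le g_*(\mu).
\end{equation}

Suppose that $0\le\eta\le\mu$. Let $\zeta$ be as in Lemma 3, with $c=\lambda e^{(\mu^2-\eta^2)/2}>1$, and put
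\[
h(z)=\zeta(\eta z)-\mu z .
\]
For $q\ge0$, the inequality $F(q,\mu;z)>\lambda F(0,\eta;z)$ holds precisely on the {\sl section}
\[
\big\{z\in(-1,1):\ h(z)<q\sqrt{1-z^2}\big\}.
\]
By Lemma 3(a), $h$ is convex, $h(-1)>0$, and $h$ is strictly decreasing when $\mu>0$. Each nonempty section is therefore an interval $(z_-,z_+)$ with $z_->-1$. For each $q$, the equation $h(z)=q\sqrt{1-z^2}$ has at most two solutions. The sections increase with $q$, so there is a point $z^*$ that belongs to the closure of every nonempty section.

Because the set on which the expression in braces vanishes is null, we may differentiate $g$ under the integral sign. By \eqref{flux},
\begin{align}
\partial g/\partial\mu&=E_u\{B(q,\mu;z_-)-B(q,\mu;z_+)\},\label{gmu}\\
\partial g/\partial\eta&=\lambda E_u\{B(0,\eta;z_+)-B(0,\eta;z_-)\}.\label{geta}
\end{align}
Here $q=\delta u_+$, and empty sections contribute zero.

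\begin{lemma}
Suppose that $\mu>0$ and $g_*(\mu)>0$, and let $\eta\in[0,\mu]$ minimize $g(\mu,\cdot)$. Then
\begin{enumerate}
\item[(a)] $0<\eta<\mu$, and $h>0$ on $[-1,1]$;
\item[(b)] $\partial g/\partial\mu<0$ at $(\mu,\eta)$;
\item[(c)] the test that rejects when $\delta Z_1/T>h(Z_2/T)$ attains equality in \eqref{weak}.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g>0$, the section is nonempty for a set of $u$ of positive probability.

(a) Suppose that $\eta=0$. Then $B(0,0;z)$ is proportional to $(1-z^2)^{\nu/2}$. Every nonempty section has $z_+>|z_-|$. This is obvious if $z_-\ge0$. If $z_-<0$, it holds because $h(-z_-)<h(z_-)$, so that $-z_-$ belongs to the section. By \eqref{geta}, $\partial g/\partial\eta<0$, which contradicts the choice of $\eta$.

Suppose that $\eta=\mu$. Then $h(z)=\zeta(\mu z)-\mu z>0$ on $[-1,1]$. Hence a nonempty section has $q>0$, and $\sqrt{1-z^2}=h(z)/q$ at both of its endpoints. At these endpoints,
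\[
B(0,\mu;z)=C_\nu e^{-\mu^2/2}q^{-\nu}\{\zeta(\mu z)-\mu z\}^\nu A_\nu(\mu z).
\]
By Lemma 3(d) and \eqref{geta}, $\partial g/\partial\eta>0$, which is again a contradiction. Thus $0<\eta<\mu$, and so
\begin{equation}\label{stat}
E_u\{B(0,\eta;z_-)-B(0,\eta;z_+)\}=0 .
\end{equation}
If $h(1)\le0$, then every nonempty section has $z_+=1$, and the left-hand side of \eqref{stat} is positive. Therefore $h(1)>0$. Since $h$ is decreasing, $h>0$ on $[-1,1]$. In particular, all endpoints $z_\pm$ lie in $(-1,1)$.

(b) At an endpoint $z$ of a section, $F(q,\mu;z)=\lambda F(0,\eta;z)$ and $q\sqrt{1-z^2}+\mu z=\zeta(\eta z)$. Also, $B/F$ is $1-z^2$ divided by $M_\nu$, evaluated at the common argument of $A_\nu$ and $A_{\nu+1}$. Hence, at an endpoint,
\[
B(q,\mu;z)=\lambda\,w(z)B(0,\eta;z),\qquad w(z)=\frac{M_\nu(\eta z)}{M_\nu(\zeta(\eta z))}.
\]
The function $w$ does not depend on $q$, and it is strictly increasing by Lemma 3(c). Every nonempty section has $z_-\le z^*\le z_+$, with at least one of these inequalities strict. By \eqref{gmu} and \eqref{stat},
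\[
\partial g/\partial\mu<\lambda\,w(z^*)\,E_u\{B(0,\eta;z_-)-B(0,\eta;z_+)\}=0 .
\]

(c) Since $h>0$, the rejection region lies in $\{u>0\}$, and it is the union of the sections. It is therefore enough to show that its null probability is greatest at the mean $(0,\eta,\bs0)$.

The derivative of $T\,h(Z_2/T)$ with respect to $T$, for fixed $Z_2$, is $\zeta(x)-x\zeta'(x)$, where $x=\eta Z_2/T$. This is positive by Lemma 3(b). For fixed $(Z_1,Z_2)$, the test therefore rejects when $\|\bs R\|$ is less than a constant, and this is most probable when $E\bs R=\bs0$.

Now let the mean be $(0,\eta',\bs0)$. By \eqref{flux}, the derivative of the rejection probability with respect to $\eta'$ is
\begin{equation}\label{sizeder}
E_u\{B(0,\eta';z_-)-B(0,\eta';z_+)\}.
\end{equation}
The ratio $B(0,\eta';z)/B(0,\eta;z)$ has logarithmic derivative $\eta'M_\nu(\eta'z)-\eta M_\nu(\eta z)$ with respect to $z$. This has the sign of $\eta'-\eta$, because $xM_\nu(x)$ is increasing. Compare this ratio with its value at $z^*$, as in (b), and use \eqref{stat}. We find that \eqref{sizeder} is nonnegative for $\eta'<\eta$ and nonpositive for $\eta'>\eta$. The rejection probability is therefore greatest at $\eta'=\eta$.
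\end{proof}

If $\mu=0$, then $\eta=0$ and $h$ is a positive constant. The test in Lemma 4(c) is then a pooled $t$ test, whose null rejection probability is greatest at mean zero. If $g_*(\mu)=0$, the test that never rejects attains equality in \eqref{weak}. Thus equality in \eqref{weak} is attainable in every case.

\begin{lemma}
If $0\le\mu_1<\mu_2$ and $g_*(\mu_1)>0$, then $g_*(\mu_2)<g_*(\mu_1)$.
\end{lemma}

\begin{proof}
Let $\mu>0$ and $g_*(\mu)>0$. By Lemma 4(b), with $\eta$ held at its minimizing value, $g_*(\mu')<g_*(\mu)$ for all $\mu'>\mu$ sufficiently close to $\mu$. Hence the continuous function $g_*$ has no last upcrossing of a positive level within any bounded interval, and so it is nonincreasing. For the same reason it cannot equal a positive constant on an interval.
\end{proof}

We now complete the proof of the theorem. Let $\bar{\mathcal P}(\alpha;\mu)$ be the maximum of $\mathcal P(\psi)$ subject to $\mathcal S(\psi)\le\alpha$. By weak compactness, this maximum is attained by a test $\psi^*$. It is a concave function of $\alpha$. Fix $\alpha\in(0,1/2)$ and $\mu=\mu_1$, and let $\lambda$ be a supergradient of $\bar{\mathcal P}(\cdot\,;\mu_1)$ at $\alpha$.

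First, $\lambda>1$. To see this, let $E_0$ denote expectation at the mean $(0,\mu_1,\bs0)$. Up to null sets, the unique maximizer of $\mathcal P(\psi)-E_0\psi$ is the test that rejects when $Z_1>0$. This test has size $1/2$, so it differs from $\psi^*$. Therefore
\[
\bar{\mathcal P}(\alpha;\mu_1)-\alpha\le\mathcal P(\psi^*)-E_0\psi^*<\bar{\mathcal P}(1/2;\mu_1)-1/2,
\]
which implies that $\lambda>1$.

Define $g_*$ using this $\lambda$. The supergradient property gives $\mathcal P(\psi)-\lambda\mathcal S(\psi)\le\bar{\mathcal P}(\alpha;\mu_1)-\lambda\alpha$ for every $\psi$. Since \eqref{weak} holds for $\psi^*$, and holds with equality for some $\psi$,
\begin{equation}\label{dual}
\bar{\mathcal P}(\alpha;\mu_1)=\lambda\alpha+g_*(\mu_1).
\end{equation}
If $g_*(\mu_1)$ were zero, then for the minimizing $\eta$ we would have $F(\delta u,\mu_1;z)<\lambda F(0,\eta;z)$ almost everywhere. This would give $\mathcal P(\psi^*)<\lambda\alpha$, contrary to \eqref{dual}. So $g_*(\mu_1)>0$. For $\mu_2>\mu_1$, \eqref{weak} and Lemma 5 now give
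\[
\bar{\mathcal P}(\alpha;\mu_2)\le\lambda\alpha+g_*(\mu_2)<\lambda\alpha+g_*(\mu_1)=\bar{\mathcal P}(\alpha;\mu_1).
\]

Hence $\pi^*=e^{-\delta^2/2}\bar{\mathcal P}(\alpha;\mu)$ is strictly decreasing in $\mu$, and so in $\rho$. By \eqref{weak} and \eqref{dual}, $\bar{\mathcal P}(\alpha;\mu)$ is the minimum over $\lambda>1$ of $\lambda\alpha+g_*(\mu)$, which involves $m$ and $k$ only through $\nu$.

When $\mu=0$, the likelihood ratio of the direction, against mean zero, is increasing in $Z_1/T$. By the Neyman--Pearson lemma, the pooled $t$ test with $\nu$ degrees of freedom is then optimal, so that $\pi^*=\pi_\nu(\delta;\alpha)$. For every $\mu$, the pooled test based on $Z_1/\|\bs R\|$ has level $\alpha$ and power $\pi_{\nu-1}(\delta;\alpha)$. Thus $\pi^*\ge\pi_{\nu-1}(\delta;\alpha)$ for every $\mu$, and strict monotonicity makes this inequality strict. \hfill$\square$

\heading{Appendix D: Proofs of Theorem 2 and Corollaries 1 and 2}

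\noindent{\sl Proof of Theorem 2.} \ The test that rejects $\theta=\theta'$ when $L>\theta'$ has level $\alpha$. By Lemma 1 and Theorem 1, for every $\delta>0$,
\begin{equation}\label{avg}
\liminf_{j\to\infty}\int P(D\ge\delta)\,d\Pi_j\ge1-\pi^*(\delta;\alpha,\rho)\ge P(D_{\nu,\alpha}\ge\delta).
\end{equation}
The last inequality is strict if $\rho>0$. Since $E\Lambda(D)=\int_{(0,\infty)}P(D\ge\delta)\,d\Lambda(\delta)$, Fatou's lemma gives
\[
\liminf_{j\to\infty}\int E\Lambda(D)\,d\Pi_j\ge E\Lambda(D_{\nu,\alpha}),
\]
with strict inequality if $\rho>0$. Each $\Pi_j$ is supported on $\{\bs\tau=\bs0\}$, so the stated bound follows. If $L$ is equivariant, the integrand in \eqref{avg} is constant on this set. If $\rho=0$ and $\bs\tau=\bs0$, then for the pooled limit $D$ has the same distribution as $D_{\nu,\alpha}$. \hfill$\square$

\medskip

\noindent{\sl Proof of Corollary 1.} \ Apply the last display, at level $\alpha/2$ and with $\Lambda(x)=x_+$, to $L$ as a lower limit for $\theta$ and to $-U$ as a lower limit for $-\theta$. The distributions $\Pi_j$ and the value of $\rho$ are the same in both cases. Adding the two bounds and using \eqref{hull} gives \eqref{cora}, together with the assertion about strict inequality. The value of $\bar e_0(I_\nu)$ was found in Section 2.

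For \eqref{corb}, note that
\[
U-L\ge(\theta-L)_+\,1\{U\ge\theta\}+(U-\theta)_+\,1\{L\le\theta\}.
\]
The expectation of the first term on the right, divided by $\sigma_\theta$, is $\int_0^\infty P(D\ge\delta,\,U\ge\theta)\,d\delta$. The integrand is at least $\{P(D\ge\delta)-\alpha/2\}_+$. The second term is treated in the same way. Average with respect to $\Pi_j$, and use \eqref{avg} and Fatou's lemma. \hfill$\square$

\medskip

\noindent{\sl Proof of Corollary 2.} \ By the identity of Ghosh (1961) and Pratt (1961),
\[
\frac{E|J|}{\sigma_\theta}=\int_0^\infty\big\{P(\theta-\delta\sigma_\theta\in J)+P(\theta+\delta\sigma_\theta\in J)\big\}\,d\delta .
\]
The test that rejects $\theta=\theta'$ when $\theta'\notin J$ has level $\alpha$. Apply Lemma 1 and Theorem 1 to $\theta$ and to $-\theta$. The $\Pi_j$ average of each of the two probabilities then has lower limit at least $P(D_{\nu,\alpha}\ge\delta)$. Fatou's lemma completes the proof. \hfill$\square$

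\heading{Appendix E: Proof of Theorem 3}

Take $\theta_0=0$, and use orthonormal coordinates in which the first component of $\bs Y$ is $\hat\Theta/\sqrt{v_{11}}$. Let $\bs e_1$ be the first unit vector. Translate the data by an element of $\mathcal M_\theta$ and rescale them, so that the given alternative becomes $N(\delta\bs e_1,\bs I_n)$. These operations preserve the null hypothesis, which includes $N(\bs0,s^2\bs I_n)$ for every $s>0$.

(a) Let $\varphi$ be a level $\alpha$ test. Introduce an additional variable $Z_2$, independent of $\bs Y$, and for $\mu>0$ define
\[
\psi_\mu(\bs Y,Z_2)=\varphi(\mu\bs Y/|Z_2|).
\]
This is a scale-invariant test in the canonical problem with $\nu=n$ and $k=1$, where $\bs Y=(Z_1,\bs R)$. Under the null hypothesis of that problem, the conditional distribution of $\mu\bs Y/|Z_2|$ given $Z_2$ is $N(\bs0,s^2\bs I_n)$ for some $s$. So $\psi_\mu$ has level $\alpha$.

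Under the alternative, $Z_2\sim N(\mu,1)$. As $\mu\to\infty$, $\mu/|Z_2|\to1$ in probability, and so the distribution of $\mu\bs Y/|Z_2|$ converges in total variation to $N(\delta\bs e_1,\bs I_n)$. The power of $\varphi$ is therefore the limit of the power of $\psi_\mu$. By Appendix C, for $\mu\ge1$ the latter is at most
\[
e^{-\delta^2/2}\bar{\mathcal P}(\alpha;1)<e^{-\delta^2/2}\bar{\mathcal P}(\alpha;0)=\pi_n(\delta;\alpha).
\]

(b) For $\delta>1$, reject when $\|\bs Y-\delta\bs e_1\|<1$. The power of this test is $P(\chi^2_n<1)$, which does not depend on $\delta$. Every null mean is orthogonal to $\bs e_1$. On the rejection region, every null density is therefore at most
\[
\sup_{s>0}\,(2\pi s^2)^{-n/2}e^{-(\delta-1)^2/(2s^2)}=\{n/(2\pi e)\}^{n/2}(\delta-1)^{-n}.
\]
Hence the test has level $\alpha_\delta=C(\delta-1)^{-n}$, where $C$ depends only on $n$, and $\alpha_\delta<1/2$ for large $\delta$.

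The ratio of the noncentral to the central $t_r$ density at $x$ is
\[
e^{-\delta^2/2}A_{r+1}\big(\delta x/\sqrt{r+x^2}\big)\big/A_{r+1}(0).
\]
This is at most $e^{-\delta^2/2}A_{r+1}(\delta)/A_{r+1}(0)=O(\delta^r)$. Therefore $\pi_r(\delta;\alpha_\delta)=O(\delta^{r-n})$, which tends to 0 as $\delta\to\infty$ when $r<n$. For large $\delta$ it is less than the power of the test just described. \hfill$\square$

\medskip

\begin{center}{\large\sl References}\end{center}

\rf ARMSTRONG, T.B. \& KOLES\'AR, M. (2018). Optimal inference in a class of regression models. {\sl Econometrica} {\bf 86}, 655--683.

\rf GHOSH, J.K. (1961). On the relation among shortest confidence intervals of different types. {\sl Calcutta Statistical Association Bulletin} {\bf 10}, 147--152.

\rf HODGES, J.L. \& LEHMANN, E.L. (1952). The use of previous experience in reaching statistical decisions. {\sl Annals of Mathematical Statistics} {\bf 23}, 396--407.

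\rf HODGES, J.L. \& LEHMANN, E.L. (1970). Deficiency. {\sl Annals of Mathematical Statistics} {\bf 41}, 783--801.

\rf HOFF, P. \& YU, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. {\sl Electronic Journal of Statistics} {\bf 13}, 94--119.

\rf KABAILA, P. \& GIRI, K. (2009). Confidence intervals in regression utilizing prior information. {\sl Journal of Statistical Planning and Inference} {\bf 139}, 3419--3429.

\rf KABAILA, P. \& GIRI, K. (2011). Further properties of frequentist confidence intervals in regression that utilize uncertain prior information. arXiv:1111.2113.

\rf KABAILA, P., GIRI, K. \& LEEB, H. (2010). Admissibility of the usual confidence interval in linear regression. {\sl Electronic Journal of Statistics} {\bf 4}, 300--312.

\rf KABAILA, P. \& TISSERA, D. (2013). On confidence intervals in regression that utilize uncertain prior information about a vector parameter. arXiv:1303.6744.

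\rf KARLIN, S. (1968). {\sl Total Positivity}, Volume I. Stanford: Stanford University Press.

\rf KOCH, T. (2019). Universal bounds and monotonicity properties of ratios of Hermite and parabolic cylinder functions. arXiv:1905.10274.

\rf KOPP-SCHNEIDER, A., CALDERAZZO, S. \& WIESENFARTH, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. {\sl Biometrical Journal} {\bf 62}, 361--374.

\rf LEHMANN, E.L. \& ROMANO, J.P. (2005). {\sl Testing Statistical Hypotheses}, third edition. New York: Springer.

\rf LEHMANN, E.L. \& STEIN, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. {\sl Annals of Mathematical Statistics} {\bf 19}, 495--516.

\rf PRATT, J.W. (1961). Length of confidence intervals. {\sl Journal of the American Statistical Association} {\bf 56}, 549--567.

\end{document}
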